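# Minimizing Integer-Valued Submodular Functions with Polylogarithmically Many Additions

Claude

*Autonomous unpublished manuscript*

**Abstract:** We show that an integer-valued submodular function on $n$ elements, with values in a given range $[-M,M]$, can be minimized exactly with $O(\log^7 n\cdot\log 2M)$ additions and subtractions. The algorithm is randomized and makes an expected $\mathrm{poly}(n)\log 2M$ oracle calls and comparisons. The bounds hold in the decision-tree sense: the computation that selects the next operation is not counted, and is not polynomial. In the same sense, comparisons together with a value oracle of adversarial additive error $\delta$ give a set within $O(\delta\log^6 n)$ of the minimum of a real-valued submodular function.

## 1 Introduction

A function $f$ on the subsets of a finite set $U$ is *submodular* if

$$f(X)+f(Y)\ge f(X\cap Y)+f(X\cup Y),\qquad \forall X,Y\subseteq U.$$

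Throughout, $n=|U|\ge2$. Such a function can be minimized in strongly polynomial time by the ellipsoid method [6] and by combinatorial methods [8, 14]. Schrijver [14] asked whether multiplications and divisions can be avoided. Iwata [7] showed that they can, by a *fully combinatorial* algorithm that uses only additions, subtractions, comparisons, and oracle calls. Later algorithms of this kind appear in [10, 18].

It is then natural to ask how much of the remaining arithmetic is needed. For some problems none is. Cohen-Addad et al. [2] optimize a linear function over any set family with polynomially many comparisons, though possibly in exponential time. Fox and Woodruff [4], using an ordering of Iwata and Konno [9], minimize symmetric submodular functions with $O(n^3)$ comparisons. For general submodular functions, we know of no polynomial bound for comparisons alone. The general algorithms cited above all form extreme bases, and a single extreme base already takes $n$ subtractions.

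This paper shows that almost all additions and subtractions can be removed while the number of comparisons stays polynomial.

We use the following model. The numbers available are $1$, a given bound $M$, the values returned by the oracle, and the results of earlier additions and subtractions. They can only be added, subtracted, and compared. In particular, every other constant must be paid for by an addition or a subtraction. A *control* sees only the outcomes of the comparisons and chooses the next operation. As usual for decision trees, the control may use randomness, and its own computation is free.

**Theorem 1.1** *Let $f:2^U\to\mathbf Z$ be submodular with $|f|\le M$, where $M\ge1$ is given. In the above model, a randomized algorithm finds a minimizer of $f$ with $O(\log^7n\cdot\log 2M)$ additions and subtractions and an expected $\mathrm{poly}(n)\log 2M$ oracle calls and comparisons. Its output is always correct, and no function value is ever added or subtracted.*

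Thus, if $M$ is polynomial in $n$, it suffices to compare function values with one another and with $O(\log^8n)$ integers. The algorithm never computes a base.

The same proof shows that order information almost cancels adversarial errors in a value oracle.

**Theorem 1.2** *Let $f:2^U\to\mathbf R$ be submodular with $|f|\le M$, where $M$ and $\delta\in(0,M]$ are given. Suppose that we can compare any two values of $f$ exactly, and can evaluate an arbitrary function $\tilde f$ with $|\tilde f-f|\le\delta$. A randomized algorithm with free control finds a set $X$ with $f(X)\le\min f+O(\delta\log^6n)$ after an expected $\mathrm{poly}(n)\log(2M/\delta)$ queries.*

Without the comparisons, the error can grow by a factor $\Omega(\sqrt n/\log^2n)$, as we recall in Section 6.

These results fall short of eliminating arithmetic altogether, and they are not strongly polynomial. Moreover, our control works with objects of exponential size. Like the general theorem of [2] and the best oracle bound in [11], they are not bounds on running time.

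The idea is as follows. A few thresholds determine each function value up to a relative error $1/\mathrm{polylog}(n)$. This is far too coarse to determine a base. Between two thresholds, however, the rounding error is a *monotone* function of the value, and so it is a mixture of indicators of intervals. Comparisons tell us what each interval contributes to a base. We perturb the greedy ordering by Gaussian noise, and learn a covariance that makes all these contributions small at once.

Several ingredients are borrowed. Sieving a family of candidates follows [2, 12]. The use of pairs of elements to bound the range of values is adapted from the arcs of [7, 8]. We also use Gaussian integration by parts [16], online gradient ascent [17], and the semidefinite feasible set familiar from Grothendieck's inequality [1].

Section 2 collects facts on base polyhedra. Section 3 reduces both theorems to a procedure Sieve, which is described in Section 4 and analyzed in Section 5. Section 6 contains concluding remarks.

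## 2 Base Polyhedra

See [5, 13] for background on this section.

Let $\mathcal R$ be a nonempty family of subsets of $U$, and let $\mathcal L(\mathcal R)$ be its closure under union and intersection. Ignore the elements that lie in all members of $\mathcal R$ or in none, and merge elements that lie in exactly the same members. Let $V$ be the resulting set, and put $\nu=|V|\le n$.

Form an acyclic graph $D=(V,F)$ with an arc $(u,v)$, for $u\ne v$, whenever every member containing $u$ contains $v$. We identify $\mathcal L(\mathcal R)$ with the family of *ideals* of $D$, the subsets of $V$ that no arc leaves.

For a linear ordering $L=(v_1,\dots,v_\nu)$ of $V$, put $L_j=\{v_1,\dots,v_j\}$ for $0\le j\le\nu$. We call $L$ a *linear extension* if every $L_j$ is an ideal.

Vectors are indexed by $V$ and one extra coordinate $v_0=0$. The vector $\chi_X$ is $1$ on $X\cup\{0\}$ and $0$ elsewhere. For a set function $h$, the *greedy vector* $y^L_h$ is given by

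$$y_h^L(0)=h(\emptyset),\qquad y_h^L(v_j)=h(L_j)-h(L_{j-1}).$$

It is linear in $h$, and $\|y_h^L\|_1\le(2n+1)\max_j|h(L_j)|$.

For a vector $x$, let $L(x)$ list $V$ in nonincreasing order of $x$, with ties broken by a fixed linear extension. Put $\theta_j(x)=x(v_j)-x(v_{j+1})$, where $x(v_{\nu+1})=0$. Summation by parts gives, for $L=L(x)$,

$$\langle x,y_h^{L}\rangle=\sum_{j=0}^{\nu}\theta_j(x)\,h(L_j).\tag{1}$$

This is the Lovász extension of $h$. It is continuous and piecewise linear in $x$ for every $h$.

Let $\mathcal C$ be the cone of nonnegative vectors with $x(0)\ge x(v)$ for $v\in V$ and $x(v)\ge x(u)$ for $(u,v)\in F$. If $x\in\mathcal C$, then $L(x)$ is a linear extension, and the $\theta_j(x)$ are nonnegative with sum $x(0)$.

**Lemma 2.1** (Greedy algorithm [3, 5]) *Let $g$ be submodular on the ideals of $D$, and let $\Phi(x)$ be the maximum of $\langle x,y_g^L\rangle$ over all linear extensions $L$. For $x\in\mathcal C$, the maximum is attained by $L(x)$. Moreover, $\langle\chi_X,y_g^L\rangle\le g(X)$ for every ideal $X$ and every linear extension $L$.*

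Note that $\Phi$ is convex and positively homogeneous on the whole space.

## 3 A Scaling Algorithm

Put $B=12(n+1)^2$. Let $\eta=\Theta(1/\log^6n)$ be a power of $1/2$, to be fixed in Section 4.

The procedure $\mathsf{Sieve}(\mathcal R,b,\Delta)$ works with the function

$$g(X)=2(f(X)-b)/\Delta,$$

and requires $|g|\le B$ on $\mathcal L(\mathcal R)$. It accesses $f$ only through comparisons between function values and through an *estimator*. Given $X\in\mathcal L(\mathcal R)$, the estimator does one of two things. It may declare $X$ *low*, which must imply $f(X)<b+\Delta$. Otherwise it gives the control a number $e(X)$ with

$$1\le e(X)\le g(X)\le(1+\eta)\,e(X).\tag{2}$$

Sections 4 and 5 prove the following.

**Theorem 3.1** *The procedure* Sieve *either returns a low set in $\mathcal L(\mathcal R)$, or correctly reports that $f(R)>b$ for all $R\in\mathcal R$. The expected number of comparisons and estimator calls is polynomial in $n$.*

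Introduce a symbol $0$ that belongs to every set and a symbol $\infty$ that belongs to none. A set *separates* a pair $(u,v)\in(U\cup\{0\})\times(U\cup\{\infty\})$ if it contains $u$ but not $v$. Let $\mathcal R_{uv}$ consist of the members of $\mathcal R$ that separate $(u,v)$.

The algorithm keeps a family $\mathcal R$ and numbers $a,\Delta$ with the following properties.

- **(a)** $\mathcal R$ contains every minimizer, and $a\le\min f<a+2\Delta$.
- **(b)** If $\mathcal R_{uv}\ne\emptyset$, then some set $Z_{uv}$ with $f(Z_{uv})<a+3\Delta$ separates $(u,v)$.

Both hold initially with $\mathcal R=2^U$, any $\Delta>M$, and $a=-\Delta$. A scaling phase consists of three steps.

**Step 1:** Put $\Delta:=\Delta/2$.

**Step 2:** For $i=0,1,\dots,4$, call $\mathsf{Sieve}(\mathcal R,a+i\Delta,\Delta)$ until it returns a set $X$. With this $i$, put $a:=a+\max\{i-1,0\}\Delta$.

**Step 3:** For each pair $(u,v)$ with $\mathcal R_{uv}\neq\emptyset$, call $\mathsf{Sieve}(\mathcal R_{uv},a+2\Delta,\Delta)$. If no set is returned, delete $\mathcal R_{uv}$ from $\mathcal R$.

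**Lemma 3.2** *Every call of* Sieve *meets its requirement. A phase preserves (a) and (b), and its set $X$ satisfies $f(X)<\min f+2\Delta$.*

*Proof.* Let $a_0$ be the value of $a$ at the start of the phase, and let $\Delta$ denote the halved value. The function $f-a_0$ is nonnegative and submodular. Hence its value on a union or an intersection is at most the sum of its values on the operands.

Let $Y\in\mathcal L(\mathcal R)$. Every pair separated by $Y$ is separated by a member of $\mathcal R$, and

$$Y=\bigcup_{u\in Y\cup\{0\}}\ \bigcap_{v\in(U\setminus Y)\cup\{\infty\}}Z_{uv}.$$

By (b), $0\le f(Y)-a_0\le6(n+1)^2\Delta$. Every call has $a_0\le b\le a_0+5\Delta$, so $|g|\le B$.

Since $\min f<a_0+4\Delta$, Step 2 returns a set for some $i\le4$. If $i\ge1$, the preceding call shows that $\min f>a_0+(i-1)\Delta$. Thus $a\le\min f\le f(X)<a+2\Delta$ after Step 2.

A set deleted in Step 3 has value greater than $a+2\Delta$, so it is not a minimizer. A set returned in Step 3 lies in $\mathcal L(\mathcal R_{uv})$, so it separates $(u,v)$ and can serve as $Z_{uv}$. ■

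*Proof of Theorem 1.1.* Start with $\Delta$ equal to the least power of two above $M$, and stop after the phase with $\Delta=1$. In that phase, integrality gives $f(X)\le a_0+i\le\min f$, so $X$ is a minimizer. There are $O(\log2M)$ phases. We tabulate all the needed powers of two by $O(\log nM)$ doublings, so halving $\Delta$ costs nothing.

It remains to build the estimator. Let $\mathcal T$ be the set of integers in $[\Delta,B\Delta]$ with at most $1+\log_2(1/\eta)$ significant binary digits. Then $|\mathcal T|=O(\eta^{-1}\log B)=O(\log^7n)$. Consecutive members of $\mathcal T$ differ by a power of two, so the thresholds $b+t$ for $t\in\mathcal T$ cost one addition each.

Declare $X$ low if $f(X)<b+\Delta$. Otherwise, find by comparisons the largest $t\in\mathcal T$ with $b+t\le f(X)$. Since $f(X)-b$ is an integer, it lies in $[t,(1+\eta)t]$. Thus $e(X)=2t/\Delta$ satisfies (2), and the control knows it from the position of $t$ in $\mathcal T$.

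A phase uses at most six values of $b$, and all calls with the same $b$ share their thresholds. Hence a phase takes $O(\log^7n)$ additions. ■

*Proof of Theorem 1.2.* Start with $\Delta=2M$, and run phases while $\Delta\ge8\delta/\eta$. If no phase is run, any set will do.

Within a phase we have $\Delta\ge4\delta/\eta$. Declare $X$ low if $\tilde f(X)<b+\Delta-\delta$. Otherwise $t=\tilde f(X)-\delta-b$ satisfies $t\ge\Delta/2$ and

$$t\le f(X)-b\le t+2\delta\le(1+\eta)t.$$

So $e(X)=2t/\Delta$ satisfies (2). By Lemma 3.2, the last set $X$ has $f(X)<\min f+16\delta/\eta$. ■

## 4 The Sieving Procedure

The procedure works on its own copy of $\mathcal R$ and deletes members that provably have $g(R)>0$. As soon as it meets a low set, it returns that set.

**Parameters.** We choose the following in order. The quantities $P,T,1/\varepsilon,m$ are bounded by polynomials in $n$.

- $P$ and $J=\lfloor\log_23P\rfloor+1$ satisfy $192BJ(n+1)/P\le1/8$.
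- $T$ satisfies $\sqrt T\ge12(n+1)(2n+1)^2P^2B^2$. Put $T'=T(1+\log_{9/8}B)$.
- $\varepsilon$ satisfies $(3n+3)\varepsilon\le1/(PB)$ and $(6n+4)\varepsilon T'\le1/4$.
- $m=\lceil c_1/\varepsilon^3\rceil$, $\lambda=c_2\sqrt{\log n}$, and $\sigma=1/(16\lambda)$.
- $\eta\le1/16$ is the largest such power of $1/2$ below $1/(c_3\log^6n)$.

Here $c_1,c_2,c_3$ are sufficiently large constants, chosen in this order.

**Weights and noise.** Write $\mathbf E_R$ for the uniform average over $\mathcal R$. For $w:\mathcal R\to\mathbf R$, put $x(w)=\mathbf E_R[w(R)\chi_R]$. If $w\ge0$, then $x(w)\in\mathcal C$.

Let $\Phi$ be as in Lemma 2.1. For $x\in\mathcal C$ and $L=L(x)$, the control can compute

$$\tilde\Phi(x)=\sum_j\theta_j(x)\,e(L_j),$$

and (1) and (2) give $\tilde\Phi(x)\le\Phi(x)\le(1+\eta)\tilde\Phi(x)$.

The procedure keeps weights $\omega:\mathcal R\to[0,1]$ and the point $x_0=x(\omega)$. Call a matrix $\Lambda$ indexed by $\mathcal R$ *feasible* if it is positive semidefinite with diagonal entries at most $1$. Put

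$$\Sigma(\Lambda)=\mathbf E_R\mathbf E_{R'}\big[\omega(R)\,\omega(R')\,\Lambda(R,R')\,\chi_R\chi_{R'}^{\top}\big].$$

These matrices form a compact convex set $\mathcal K$, and their entries lie in $[-1,1]$.

A *draw* is a centered Gaussian vector $N\in\mathbf R^{\mathcal R}$ with covariance $\Lambda$. It yields a vector $p=x(\omega N)$ with covariance $\Sigma(\Lambda)$, and two points $x^\pm=x_0\pm\sigma p$. The draw is *regular* if

$$x^\pm\in\mathcal C,\qquad x^\pm(0)\le2,\qquad\mathbf E_R\max\{|N(R)|-\lambda,0\}\le\varepsilon.$$

Let $[N]$ be $N$ with its entries clipped to $[-\lambda,\lambda]$, and put

$$\omega^\pm=\tfrac89\,\omega\,(1\pm2\sigma[N]).$$

Since $2\sigma\lambda=1/8$, we have $0\le\omega^\pm\le\omega$.

**Atoms.** Consider a list of linear extensions, and sort the values $g(L_j)$ of all their prefixes, counted with multiplicity. Split the distinct values into consecutive groups, called *atoms*, closing an atom whenever the next value would raise its share of the occurrences above $1/P$. Each atom is a single value or has share at most $1/P$. Two consecutive atoms together have share above $1/P$, so there are at most $3P$ atoms.

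A *run* is a union of consecutive atoms. We identify it with the smallest real interval containing it. Number the atoms from $1$. A run is *dyadic of level $\ell$* if it consists of the atoms $i2^\ell+1,\dots,(i+1)2^\ell$ for some $i$. There are at most $J$ levels and at most $6P$ dyadic runs. Every run is a disjoint union of at most $2J$ dyadic runs.

For a real interval $I$, let $1_I$ be the set function that equals $1$ on the ideals $X$ with $g(X)\in I$, and $0$ on all other subsets of $V$. Let $y_I$ be the average of $y^L_{1_I}$ over the list. Let $I^\circ$ be the run formed by the atoms contained in $I$; it may be empty.

At most two atoms are cut by $I$, and each of them has share at most $1/P$. Therefore

$$\|y_I-y_{I^\circ}\|_1\le4(n+1)/P.\tag{3}$$

**Rounds.** Round $\tau$ makes $m$ independent draws with a feasible covariance $\Lambda_\tau$. Its list consists of the $2m$ orderings $L(x^\pm)$. Write $y_h^\tau$ for the average of $y_h^L$ over this list, and $y^\tau_I$ when $h=1_I$.

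Let $\rho_\tau(I)$ be the average of $\sum_j\theta_j(x)1_I(L_j)$ over the $2m$ points $x=x^\pm$, where $L=L(x)$. For a run $I$ consisting of $|I|$ atoms, put

$$\mu_\tau(I)=\rho_\tau(I)+\frac{|I|}{PB}.$$

Let $e(I)$ be the least estimate of a prefix in the list whose value lies in $I$. The round produces the positive semidefinite matrix

$$A_\tau=\sum_{I\text{ dyadic}}\frac{e(I)}{\mu_\tau(I)}\;y_I^\tau\,(y_I^\tau)^{\top}.$$

The control can compute $A_\tau$ from the estimates and the sorted order.

The covariances are chosen by projected online gradient ascent. We use the following guarantee [17]. On a compact convex set of diameter at most $d$, against any $T$ linear payoffs of norm at most $\gamma$, the average payoff of this rule is within $d\gamma/\sqrt T$ of that of the best fixed point.

We apply it to $\mathcal K$ with the payoffs $\Sigma\mapsto\operatorname{tr}(\Sigma A_\tau)$. Here $d\le2(n+1)$ and $\gamma\le6P^2B^2(2n+1)^2$. With $\Sigma_\tau=\Sigma(\Lambda_\tau)$ and $\bar A=\frac1T\sum_\tau A_\tau$, we obtain

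$$\max_{\Sigma\in\mathcal K}\operatorname{tr}(\Sigma\bar A)\le\frac1T\sum_{\tau}\operatorname{tr}(\Sigma_\tau A_\tau)+1.\tag{4}$$

After $T$ rounds, write $\bar y_h=\frac1T\sum_\tau y_h^\tau$. Consider a function $\varphi$ on the prefixes of these $2mT$ orderings. Call it *admissible* if $e\le\varphi\le(1+\eta)e$, and $\varphi(X)\le\varphi(Y)$ whenever $g(X)\le g(Y)$. The control knows which functions are admissible.

**Procedure** $\mathsf{Sieve}(\mathcal R,b,\Delta)$:

**Step 0:** If $\mathcal R=\emptyset$, report that all original members have value greater than $b$. Otherwise construct $D$ and put $\omega:=1$.

**Step 1:** Put $x_0:=x(\omega)$ and restart the online rule. For $\tau=1,\dots,T$, do the following.

- **(1-1)** Choose $\Lambda_\tau$ and make $m$ draws. If one is not regular, go to Step 0.
- **(1-2)** If $\tilde\Phi(x(\omega^\pm))\ge\frac98\tilde\Phi(x_0)$ for some draw and sign, put $\omega:=\omega^\pm$ and go to Step 1.
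- **(1-3)** Estimate and sort the prefixes of the orderings $L(x^\pm)$, and compute $A_\tau$.

**Step 2:** Sort the prefixes from all $T$ rounds. Delete every $R\in\mathcal R$ such that $\langle\chi_R,\bar y_\varphi\rangle>0$ for all admissible $\varphi$. Go to Step 0. ■

**Lemma 4.1** *Every deleted set $R$ has $g(R)>0$.*

*Proof.* The function $g$ is admissible, and all the orderings used are linear extensions. Lemma 2.1 gives $g(R)\ge\langle\chi_R,\bar y_g\rangle>0$. ■

## 5 Complexity

A *pass* is the part of an execution between two visits to Step 0. We show that, with probability at least $1/2$, a pass finds a low set or deletes a $1/(4B)$ fraction of $\mathcal R$. Put $G=\Phi(x_0)$.

**Lemma 5.1** *A pass has at most $T'$ rounds, and $G\ge1$ throughout.*

*Proof.* For $\omega=1$ we have $\tilde\Phi(x_0)\ge x_0(0)=1$. Each change of $\omega$ multiplies $\tilde\Phi(x_0)$ by at least $9/8$, and $\tilde\Phi(x_0)\le B$ always holds. ■

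Consider one round, and let $x=x_0+\sigma p$ be the random point given by one draw. Let $\mathcal E$ be the event that $x\in\mathcal C$ and $x(0)\le2$. For an interval $I$, let $H_I(x)$ be the expression (1) with $h=1_I$, and put

$$y_I^*=\mathbf E\big[y^{L(x)}_{1_I}\big],\qquad\rho^*(I)=\mathbf E\big[H_I(x)\,1_{\mathcal E}\big].$$

Call the round *good* if all its draws are regular and, for every interval $I$,

$$\|y_I^\tau-y_I^*\|_1\le(2n+1)\varepsilon,\qquad|\rho_\tau(I)-\rho^*(I)|\le(n+1)\varepsilon.\tag{5}$$

These quantities are determined by the draws, even if the round is cut short.

**Lemma 5.2** *With probability at least $1/2$, all rounds of a pass are good.*

*Proof.* We condition on the earlier rounds. Each inequality defining $\mathcal C$ has the form

$$\mathbf E_R\big[\omega(R)(1+\sigma N(R))\,1_{\mathcal A}(R)\big]\ge0$$

for a subfamily $\mathcal A\subseteq\mathcal R$. The left side is Gaussian, and its standard deviation is at most $\sigma$ times its mean. The same is true of $x(0)$, whose mean is at most $1$. Hence

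$$\Pr[\mathcal E\text{ fails}]\le(n+2)^2e^{-1/(2\sigma^2)}.\tag{6}$$

Also $\mathbf E\max\{|N(R)|-\lambda,0\}\le e^{-\lambda^2/2}$ for each $R$. By Markov's inequality, a draw is irregular with probability at most

$$e^{-\lambda^2/2}/\varepsilon+2(n+2)^2e^{-1/(2\sigma^2)}.$$

For large $c_2$, this is at most $1/(4mT')$.

For (5), we use the following uniform law of large numbers. Let $Z,Z'$ be random variables with $0\le Z'\le2$. With probability at least $1-\varepsilon$, the average of $Z'1[Z\in I]$ over $m$ independent copies is within $\varepsilon$ of its mean for all intervals $I$ at once. To see this, cut the line into $O(1/\varepsilon)$ pieces, each of which is a point or has mean at most $\varepsilon/8$. Then apply Hoeffding's inequality to all unions of consecutive pieces.

The coordinates of $y^{L(x)}_{1_I}$ consist of at most $2n+1$ terms of this form. The quantity $H_I(x)1_{\mathcal E}$ consists of at most $n+1$ such terms, with $Z'=\theta_j(x)1_{\mathcal E}$. In each term, $Z$ is the value of a prefix, taken to be $\infty$ if the prefix is not an ideal.

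Treat the two signs separately. The probability that the draws are regular but (5) fails is then at most $(6n+4)\varepsilon\le1/(4T')$. Summing over the rounds completes the proof. ■

From now on, consider a pass that meets no low set and whose rounds are all good. It reaches Step 2. The next three lemmas concern its last $T$ rounds, which share the same $\omega$.

**Lemma 5.3** *Each round satisfies $\langle x_0,y_g^\tau\rangle\ge G/2$ and*

$$\sum_{I\text{ atom}}e(I)\,\mu_\tau(I)\le5G.\tag{7}$$

*Proof.* Fix a draw. By regularity, $x_0\pm2\sigma p$ differs from $\frac98x(\omega^\pm)$ by at most $\varepsilon$ in each coordinate. Since the test in (1-2) failed,

$$\Phi(x_0\pm2\sigma p)\le(9/8)^2(1+\eta)G+(2n+1)B\varepsilon\le\tfrac32G.$$

We have $x_0=2x^\pm-(x_0\pm2\sigma p)$. For $L=L(x^\pm)$, Lemma 2.1 therefore gives

$$\langle x_0,y_g^L\rangle\ge2\Phi(x^\pm)-\tfrac32G.$$

By convexity, $\Phi(x^+)+\Phi(x^-)\ge2G$. Averaging over the signs and the draws proves the first claim.

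Convexity also gives $\Phi(x^\pm)\le\frac54G$. By (1), the sum of $e(I)\rho_\tau(I)$ over the atoms is at most the average of $\Phi(x^\pm)$. The remaining part of (7) is at most $3P\cdot B/(PB)=3\le3G$. ■

The next lemma says that an interval carrying little of the Lovász extension contributes little to the gradient, in the directions of the noise.

**Lemma 5.4** *We have $\max_{\Sigma\in\mathcal K}\operatorname{tr}(\Sigma\bar A)\le6JG(\lambda/\sigma)^2$.*

*Proof.* Fix a round. Write $p=W\xi$, where $\xi$ is a standard Gaussian vector and $WW^\top=\Sigma_\tau$.

The function $\xi\mapsto H_I(x_0+\sigma W\xi)$ is Lipschitz. For almost every $\xi$, the ordering $L(x)$ is locally constant, because a tie between two coordinates either holds identically or has probability zero. At such $\xi$, the gradient is $\sigma W^\top y^{L(x)}_{1_I}$. Gaussian integration by parts gives, for every unit vector $u$,

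$$\sigma\langle u,W^\top y_I^*\rangle=\mathbf E\big[\langle u,\xi\rangle H_I(x)\big].$$

On $\mathcal E$ we have $0\le H_I\le2$. So this event contributes at most $\lambda\rho^*(I)+2e^{-\lambda^2/2}$ to the right side.

Everywhere we have $|H_I(x)|\le(2n+1)\|x\|_\infty$, and each coordinate of $x$ is Gaussian with mean and variance in $[0,1]$. By Cauchy–Schwarz and (6), the complement of $\mathcal E$ contributes at most $\mathrm{poly}(n)\,e^{-1/(4\sigma^2)}$. For large $c_2$, we conclude that

$$\|W^\top y_I^*\|_2\le(\lambda\rho^*(I)+\varepsilon)/\sigma.$$

Since the entries of $\Sigma_\tau$ lie in $[-1,1]$, every vector $r$ satisfies $\|W^\top r\|_2\le\|r\|_1$. Thus (5) gives, for every nonempty run $I$,

$$\|W^\top y_I^\tau\|_2\le\frac\lambda\sigma\big(\rho_\tau(I)+(3n+3)\varepsilon\big)\le\frac\lambda\sigma\,\mu_\tau(I).$$

It follows that

$$\operatorname{tr}(\Sigma_\tau A_\tau)\le(\lambda/\sigma)^2\sum_{I\text{ dyadic}}e(I)\mu_\tau(I).$$

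The dyadic runs of one level are disjoint, $\mu_\tau$ is additive, and $e(I)$ is a minimum over the atoms of $I$. By (7), each level contributes at most $5G$ to the last sum. Now apply (4). ■

For $R\in\mathcal R$, put

$$\mathrm{err}(R)=\max_{\varphi\text{ admissible}}\big|\langle\chi_R,\bar y_\varphi-\bar y_g\rangle\big|.$$

The maximizing $\varphi$ may depend on $R$. Even so, the error is small on average.

**Lemma 5.5** *We have $\mathbf E_R[\omega(R)\,\mathrm{err}(R)]\le G/4$.*

*Proof.* We first reduce to intervals, then to dyadic runs, and finally apply Lemma 5.4.

*Reduction to intervals.* Put $t_k=(1+\eta)^k$, and cover $[1,B]$ by the *cells* $Q_k=[t_k,t_{k+1})$ for $0\le k<K$, where $K=\lfloor\log_{1+\eta}B\rfloor+1$. Then $K\le3\eta^{-1}\ln B$ and $\eta\sum_kt_k\le2B$.

Let $\varphi$ be admissible. On the prefixes with value in $Q_k$, both $g$ and $\varphi$ are nondecreasing functions of $g$. Both take values in the range $[t_k/(1+\eta),\,t_k(1+\eta)^2]$, whose length is at most $4\eta t_k$.

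Subtract the lower end of this range from both functions. Each then becomes an integral, over a parameter range of length at most $4\eta t_k$, of functions $1_I$ with intervals $I\subseteq Q_k$. Writing $\bar y_I$ for $\bar y_{1_I}$, we obtain

$$\mathrm{err}(R)\le8\eta\sum_kt_k\max_{I\subseteq Q_k}|\langle\chi_R,\bar y_I\rangle|.\tag{8}$$

*Reduction to dyadic runs.* Form atoms for the combined list of all $T$ rounds. Let $\mathcal I$ be the family of its dyadic runs that are contained in a cell. For $I\in\mathcal I$ with $I\subseteq Q_k$, let $I_\tau$ be the run $I^\circ$ taken with respect to the atoms of round $\tau$. Put

$$z_I=\frac{t_k}T\sum_\tau y^\tau_{I_\tau},\qquad m_I=\frac{t_k}T\sum_\tau\mu_\tau(I_\tau),\qquad S(R)=\Big(\sum_{I\in\mathcal I}\langle\chi_R,z_I\rangle^2\Big)^{1/2}.$$

Let $I'\subseteq Q_k$ be any interval. Apply (3) to the combined list, and split the resulting run into at most $2J$ members of $\mathcal I$. Then apply (3) to each of these members in each round. This shows that $\bar y_{I'}$ is within $12J(n+1)/P$, in the $\ell_1$-norm, of a sum of at most $2J$ distinct vectors $z_I/t_k$ with $I\subseteq Q_k$.

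Substitute this into (8). At most $2JK$ distinct members of $\mathcal I$ occur, so Cauchy–Schwarz gives

$$\mathrm{err}(R)\le\frac{192BJ(n+1)}P+8\eta\sqrt{2JK}\,S(R)\le\frac18+8\eta\sqrt{2JK}\,S(R).\tag{9}$$

*Bounding the average of $S$.* Let $I\in\mathcal I$ with $I\subseteq Q_k$. Every prefix with value in $I$ has estimate at least $t_k/2$. Since the runs of one level are disjoint, (7) gives

$$\sum_{I\in\mathcal I}m_I\le10JG.$$

Split $I_\tau$ into dyadic runs $I'$ of round $\tau$. For every vector $d$, Cauchy–Schwarz gives

$$\langle d,y^\tau_{I_\tau}\rangle^2\le\mu_\tau(I_\tau)\sum_{I'}\frac{\langle d,y^\tau_{I'}\rangle^2}{\mu_\tau(I')}\le\frac{2\mu_\tau(I_\tau)}{t_k}\;d^\top A_\tau d.$$

Averaging over $\tau$, and using Cauchy–Schwarz once more, we get

$$\langle d,z_I\rangle\le\sqrt{2m_I\;d^\top\bar Ad}.\tag{10}$$

Put $\alpha_I(R)=\langle\chi_R,z_I\rangle/S(R)$, or $0$ if $S(R)=0$, and let $d_I=x(\omega\alpha_I)$. Then

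$$\mathbf E_R[\omega(R)S(R)]=\sum_I\langle d_I,z_I\rangle.$$

The matrix $\Lambda(R,R')=\sum_I\alpha_I(R)\alpha_I(R')$ is feasible, and $\sum_Id_Id_I^\top=\Sigma(\Lambda)$. By (10) and Lemma 5.4,

$$\mathbf E_R[\omega(R)S(R)]\le\Big(2\sum_Im_I\Big)^{1/2}\big(\operatorname{tr}(\Sigma(\Lambda)\bar A)\big)^{1/2}\le11JG\,\frac\lambda\sigma.$$

Finally, $J$, $\ln B$, and $\lambda/\sigma=16\lambda^2$ are all $O(\log n)$, while $K\le3\eta^{-1}\ln B$. Thus (9) yields

$$\mathbf E_R[\omega(R)\,\mathrm{err}(R)]\le\tfrac18+O(\sqrt\eta\,\log^3n)\,G.$$

Since $G\ge1$, this is at most $G/4$ for large $c_3$. ■

*Proof of Theorem 3.1.* Correctness follows from Lemma 4.1.

Consider a pass that meets no low set and whose rounds are all good. Let $\ell(R)$ be the minimum of $\langle\chi_R,\bar y_\varphi\rangle$ over admissible $\varphi$. Lemmas 5.3 and 5.5 give

$$\mathbf E_R[\omega(R)\ell(R)]\ge\langle x_0,\bar y_g\rangle-\mathbf E_R[\omega(R)\,\mathrm{err}(R)]\ge G/4\ge1/4.$$

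On the other hand, $0\le\omega\le1$ and $\ell(R)\le g(R)\le B$. Hence $\ell(R)>0$ for at least a $1/(4B)$ fraction of $\mathcal R$, and Step 2 deletes these members.

Since $|\mathcal R|\le2^n$, Lemma 5.2 shows that the expected number of passes is $O(nB)$. By Lemma 5.1, each pass estimates and sorts $O(nmT')$ sets. ■

## 6 Concluding Remarks

The comparisons in Theorem 1.2 are essential. This follows from a standard symmetry argument of the kind used for erroneous oracles in [15].

Let $n$ be large and even, and let $R$ be a random half of $U$. For $X\subseteq U$, put $s=|X|$ and $d=|X\cap R|-|X\setminus R|$, and define

$$f(X)=\tfrac12s(n-s)-\tfrac12d^2-\sqrt n\,d.$$

This is a concave function of $|X\cap R|$ plus a concave function of $|X\setminus R|$, so it is submodular. Also $f(R)=-n^{3/2}/2$.

With $\delta=n\ln^2n$, the oracle may answer $s(n-s)/2$ whenever $|d|\le\sqrt n\ln n$. A fixed set violates this inequality with probability $n^{-\Omega(\log n)}$. So, with high probability, an algorithm making polynomially many queries sees only these answers and outputs a set of value at least $-\delta$. Its error is $\Omega(\delta\sqrt n/\log^2n)$.

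Two questions remain open. The first is whether the control in Theorem 1.1 can be made to run in polynomial time. The second is whether the last additions can be removed with polynomially many comparisons. In our algorithm, they serve only to place $O(\log^7n)$ thresholds per scaling phase.
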